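# Cost-Optimal Multiple-Teacher Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective sampling lets an online classifier buy only the labels it needs. With $K$ noisy linear teachers in dimension $d$ and an adaptive adversary, existing guarantees call for order $Kd^2/\epsilon^2$ labels at margin $\epsilon$. Dekel, Gentile and Sridharan (2012) asked whether the factor $d^2$ is necessary, whether the multiple-teacher bounds can be improved, and how to handle teachers with different prices. We answer these questions for the query cost, up to logarithmic factors.

A single teacher already requires $\Omega(d^2/\epsilon^2)$ labels, a factor $d$ more than against an oblivious adversary. For their rule for combining teachers, the optimal cost at prices $c_j$ is $\widetilde\Theta(d^2\sum_jc_j/\epsilon^2)$. For a general rule, the leading term is $d^2$ times the value of a linear program, and one query per round attains it. This can save a factor $K$. Finally, with one teacher and a budget $N$ between order $d/\epsilon^2$ and order $d^2/\epsilon^2$, the optimal mistake rate is $\widetilde\Theta((d/(N\epsilon^2))^2)$.

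## 1. Introduction

Labels often come from several imperfect sources, such as annotators with different specialties or pretrained models of different sizes. Each source is reliable on part of the input space, and each has a price. A learner that classifies a stream of instances must decide both when to ask for a label and whom to ask.

Dekel, Gentile and Sridharan (2012) formalized this task as *selective sampling from multiple teachers*. Each teacher's expected answer is linear in the instance, and a known rule combines these expectations into the target label. The instances come from an adversary that reacts to the past. For one teacher and instances of margin $\epsilon$, their algorithm has regret polylogarithmic in the horizon and makes $\widetilde O(d^2/\epsilon^2)$ queries. Their bounds for $K$ teachers are at least $K$ times larger.

However, these bounds have lacked matching lower bounds. If the instances are fixed in advance, $\widetilde O(d/\epsilon^2)$ queries to one teacher suffice (Cesa-Bianchi, Gentile and Orabona, 2009). The second factor $d$ comes from a confidence ellipsoid, and could be an artifact of the analysis.

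Is that factor necessary? Must every teacher be learned separately? How should queries be divided among teachers with different prices? Dekel et al. list these issues among their open problems, and to our knowledge they have remained open.

**Contributions.** Section 2 associates with each rule and price vector a linear program, whose value we call the *separation cost* $\Gamma_\epsilon$. Section 3 gives an algorithm that samples teachers according to this program. Section 4 bounds its cost by $\widetilde O(d^2\Gamma_{\epsilon/2}+d\sum_jc_j/\epsilon^2)$. Section 5 proves lower bounds, first for the model of Dekel et al. and then for arbitrary rules. Section 6 determines what a smaller budget can achieve with one teacher. All proofs are in the appendices.

**Novelty.** The lower bound applies to all learners, including randomized ones that use no confidence sets. Our adversary builds each instance from a sample of the learner's own posterior. Once, at a random time, it uses the true parameter instead. The instance has the same distribution in both cases, but its label is reversed. The upper bound rests on a confidence region that pays the extra factor $d$ once for the whole pool of teachers.

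**Related Work.** The closest work after Dekel et al. is by Sekhari, Sridharan, Sun and Wu (2023), who allow general function classes and general rules. For a linear teacher their query bound is again quadratic in $d$, and their multiple-teacher algorithm consults all teachers whenever it queries. Lattimore (2023) shows that adaptive covariates force wider confidence intervals in regression. That does not give a query lower bound, since a classifier need not certify its predictions. Appendix A credits the techniques we use.

## 2. Multiple-teacher selective sampling framework

Teacher $j\in[K]$ has an unknown vector $u_j\in\mathbb R^d$ with $\|u_j\|\le B$ and a known price $c_j>0$. The bound $B\ge1$ enters our upper bounds only logarithmically. Write
$$c_\Sigma=\sum_jc_j,\qquad c_{\min}=\min_jc_j,\qquad \chi=c_\Sigma/c_{\min}\ge K.$$
Each round $t\in[T]$ proceeds as follows.

1. The adversary chooses $x_t$ with $\|x_t\|\le1$ whose *profile* $\Delta_t=(u_j\cdot x_t)_{j\in[K]}$ lies in $[-1,1]^K$. It may use the vectors $u_j$ and all past instances, queries and answers.
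2. The learner predicts $\hat y_t\in\{\pm1\}$.
3. The learner queries any set of teachers, possibly one after another. Teacher $j$ charges $c_j$ and returns $y_{t,j}\in\{\pm1\}$. The answers are conditionally independent, with means $\Delta_{t,j}$.

An *environment* consists of the vectors $u_j$ and the adversary's strategy. The total paid is $\mathrm{Cost}_T$.

A known *rule* $f:\mathbb R^K\to\mathbb R$, with $|f|\le1$ on $[-1,1]^K$, gives the mean $f(\Delta_t)$ of the target label. The number of mistakes and the regret are
$$M_T=\sum_t\mathbf 1\{\hat y_tf(\Delta_t)<0\},\qquad R_T=\sum_t|f(\Delta_t)|\,\mathbf 1\{\hat y_tf(\Delta_t)<0\}\le M_T.$$
Dekel et al. take $B=1$ and the *confident-average rule* $f_\tau$. Its value $f_\tau(v)$ is the average of those $v_j$ with $|v_j|\ge\|v\|_\infty-\tau$. For one teacher, $f_\tau(v)=v$.

**Definition 1 (Easy Profiles).** For $\epsilon>0$, let
$$P^\pm_\epsilon(f)=\{v\in[-1,1]^K:\ \pm f(w)>0\text{ whenever }\|w-v\|_\infty\le\epsilon\}.$$
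A round is *$\epsilon$-easy* if $\Delta_t\in P^+_\epsilon\cup P^-_\epsilon$, and $T_\epsilon$ counts the other rounds. An environment is $\epsilon$-easy if $T_\epsilon=0$ always.

**Definition 2 (Separation Cost).**
$$\Gamma_\epsilon(f)=\min\Big\{\sum_jc_jn_j:\ n\in\mathbb R_+^K,\ \ \sum_jn_j(v_j-v'_j)^2\ge1\ \text{ for all }v\in P^+_\epsilon,\ v'\in P^-_\epsilon\Big\}.$$

Every such pair has $\|v-v'\|_\infty>2\epsilon$, so $\Gamma_\epsilon\le c_\Sigma/(4\epsilon^2)$. Appendix E verifies the following values for small $\epsilon$.

| Rule | $\Gamma_\epsilon$ |
|---|---|
| Confident average, fixed $\tau<1$ | $\Theta(c_\Sigma/\epsilon^2)$ |
| Weighted average $a\cdot v$, with $a$ a probability vector | $(\sum_ja_j\sqrt{c_j})^2/(4\epsilon^2)$ |
| Supermajority of $k>K/2$ teachers, unit prices | $K/(4(2k-K)\epsilon^2)$ |

The supermajority rule equals $\pm1$ when at least $k$ coordinates have that sign, and $0$ otherwise.

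## 3. Cost-aware selective sampling algorithm

How can a learner avoid paying $d^2/\epsilon^2$ for each teacher? An adaptive adversary can align an instance with the estimation error of any one teacher. It cannot align one instance with many independent errors at once. Our algorithm exploits this by using a single design matrix for all teachers.

Fix $\epsilon,\delta\in(0,1]$, and let $n$ attain $\Gamma_{\epsilon/2}(f)$. Define
$$m_j=\min\Big\{\max\Big\{n_j,\frac1{d\epsilon^2}\Big\},\frac1{\epsilon^2}\Big\},\qquad \|v\|_{m,d}=\max_{J\subseteq[K],\,|J|\le d}\Big(\sum_{j\in J}m_jv_j^2\Big)^{1/2}.$$
On a querying round, teacher $j$ is selected with probability $p_j=m_j/S$, in one of two modes.

- *Single mode:* $S=\sum_jm_j\le K/\epsilon^2$, and exactly one teacher is drawn from $p$.
- *Parallel mode:* $S=1/\epsilon^2$, and teachers are selected independently.

Set
$$\Lambda=\log\frac{4KdBT}{\delta},\qquad \kappa^2=\frac1{500Sd\Lambda},\qquad \lambda=\frac1{4d^2B^2T}.$$

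**Algorithm 1.** Initialize $V=\lambda I$ and $Y_j=0\in\mathbb R^d$ for all $j$. In round $t$:

- If $\|x_t\|_{V^{-1}}>\kappa$, the round is *active*.
  1. Predict $+1$ and set $w_t=\kappa/\|x_t\|_{V^{-1}}$.
  2. Select teachers. Query each selected $j$ and add $w_ty_{t,j}x_t/p_j$ to $Y_j$.
  3. Add $w_tx_tx_t^\top$ to $V$.
- Otherwise, make no query.
  1. Let $\hat\Delta_{t,j}$ be $x_t^\top V^{-1}Y_j$ clipped to $[-1,1]$.
  2. Predict $+1$ if some $v\in P_\epsilon^+$ has $\|v-\hat\Delta_t\|_{m,d}\le2/5$, and $-1$ otherwise.

## 4. Confidence Regions and Cost Guarantees

The norm $\|\cdot\|_{m,d}$ is strong enough to separate the easy profiles, and weak enough to be estimated cheaply.

**Lemma 3.** If $v\in P^+_\epsilon$ and $v'\in P^-_\epsilon$, then $\|v-v'\|_{m,d}\ge1$.

**Lemma 4.** Suppose $\kappa^2\ge1/T$. With probability at least $1-\delta$, every inactive round satisfies $\|\hat\Delta_t-\Delta_t\|_{m,d}\le2/5$.

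**Theorem 5 (Cost and Mistake Bound).** For every rule and environment, Algorithm 1 in either mode satisfies
$$\mathbb E\,\mathrm{Cost}_T\le2000\Lambda^2\Big(d^2\,\Gamma_{\epsilon/2}(f)+\frac{d\,c_\Sigma}{\epsilon^2}\Big).$$
With probability at least $1-\delta$, it also satisfies $R_T\le M_T\le T_\epsilon+2000\Lambda^2d^2S$.

The proofs are in Appendix B. For a two-thirds supermajority with unit prices, the cost is $\widetilde O((d^2+Kd)/\epsilon^2)$, compared with $\widetilde O(Kd^2/\epsilon^2)$ for learning each teacher. In parallel mode the mistake bound is $T_\epsilon+\widetilde O(d^2/\epsilon^2)$ for every rule.

**Unknown margin.** Algorithm 1 takes $\epsilon$ as an input. This can be avoided when $\Gamma_\epsilon$ is of order $c_\Sigma/\epsilon^2$, as it is for the confident-average rule.

**Proposition 6.** There is a learner making at most one query per round such that, with probability at least $1-\delta$, simultaneously for all $\epsilon\in(0,1]$,
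$$\mathrm{Cost}_T\le T_\epsilon\max_jc_j+O(c_\Sigma d^2\Lambda^2/\epsilon^2),\qquad M_T\le T_\epsilon+O(Kd^2\Lambda^2/\epsilon^2).$$

## 5. Label Complexity Lower Bounds

We now show that the term quadratic in $d$ is necessary. The learner may be randomized, may know $\epsilon$ and $T$, and may query any number of teachers per round.

**Theorem 7 (Confident-Average Lower Bound).** Fix $\tau\in[0,1)$, and let $f=f_\tau$, $B=1$ and $K\ge1$. There is $\alpha>0$, depending only on $\tau$, with the following property. Suppose
$$\epsilon\le\alpha,\qquad d\ge\alpha^{-1}\log(2\chi),\qquad T\ge\chi d^2/\alpha.$$
Then there is a distribution over $\epsilon$-easy environments under which every learner satisfies
$$\mathbb E\,\mathrm{Cost}_T\ge\alpha\,\frac{c_\Sigma d^2}{\epsilon^2}\qquad\text{or}\qquad\mathbb E R_T\ge\alpha\,\frac{\epsilon T}{\chi d^2}.$$

The second alternative is linear in $T$. A learner with regret $\mathrm{poly}(d,K,1/\epsilon,\log T)$ therefore falls under the first alternative at a polynomial horizon. With Theorem 5, the optimal cost is $\widetilde\Theta(c_\Sigma d^2/\epsilon^2)$. The case $K=1$ shows that the single-teacher query bound of Dekel et al. is tight in $d$.

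For a general rule and $b\in(0,1)$, let $f^{(b)}=f\cdot\mathbf 1_{[-b,b]^K}$. This restriction excludes nearly noiseless answers.

**Theorem 8 (Lower Bound for Every Rule).** There is a universal $\alpha>0$ with the following property. Let $\epsilon\le1$ and $\Gamma=\Gamma_{2\epsilon}(f^{(b)})$. Suppose $d\ge2K$, $B\ge5d$, $T\ge\chi d^2/\alpha$, and
$$d^2\Gamma\ \ge\ \alpha^{-1}\,\frac{d\,c_\Sigma}{\epsilon^2}\,\log(d\chi).\tag{1}$$
Then there is a distribution over $\epsilon$-easy environments under which every learner satisfies
$$\mathbb E\,\mathrm{Cost}_T\ge\alpha(1-b)^2d^2\Gamma\qquad\text{or}\qquad\mathbb E M_T\ge\alpha\,\frac{T}{\chi d^2}.$$

The proofs are in Appendix C. Condition (1) says that the term quadratic in $d$ dominates the linear term of Theorem 5. In that regime, the two theorems agree up to logarithms, a constant factor in the margin, and the restriction to $[-b,b]^K$. For the rules in the table, with small $\epsilon$ and a suitable fixed $b$, the last two changes affect only constants.

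## 6. Learning with Smaller Budgets

What happens below the threshold $d^2/\epsilon^2$? Consider one teacher, with unit price and $B=1$. Restrict to learners that make at most $N$ queries in expectation in every $\epsilon$-easy environment. Let $M^*(N)$ be their minimax expected number of mistakes over these environments.

**Theorem 9 (Budget–Mistake Trade-off).** There is a universal $\alpha>0$ such that, if $\epsilon\le\alpha/\sqrt d$, $\ d/\epsilon^2\le N\le\alpha d^2/\epsilon^2$ and $T\ge Nd^2$, then
$$\alpha\Big(\frac d{N\epsilon^2}\Big)^2\ \le\ \frac{M^*(N)}T\ \le\ 400\log^3(1+T)\Big(\frac d{N\epsilon^2}\Big)^2.$$

The proof is in Appendix D. The mistake rate falls quadratically with the budget until it reaches order $1/d^2$. By Theorem 5, a further polylogarithmic factor in the budget makes the total number of mistakes polylogarithmic in $T$.

## 7. Conclusion

An adaptive adversary raises the query cost of selective sampling from order $d/\epsilon^2$ to order $d^2/\epsilon^2$. With several teachers, the coefficient of $d^2$ is the cheapest way to distinguish positive from negative easy profiles.

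Our optimality claims concern query cost and the single-teacher trade-off. We do not determine the optimal regret with many teachers, or the cost of a general rule outside the conditions of Theorem 8. The running time of Algorithm 1 depends on the rule, and the learner of Theorem 9 is not computationally efficient.

## Appendix A. Related Work

Definition 1 follows the perturbation margins of Dekel et al. (2012) and Sekhari et al. (2023). Programs like Definition 2 are classical in sequential testing and pure exploration (Chernoff, 1959; Chen et al., 2017).

Querying when $\|x_t\|_{V^{-1}}$ is large follows Cesa-Bianchi et al. (2009), and the weights $w_t$ are those of He et al. (2022). Drawing one expert per example and reweighting its answer is used for deferral by DeSalvo et al. (2025), building on Beygelzimer et al. (2009).

Our lower bound uses the exchangeability of the true parameter and a posterior sample, familiar from Thompson sampling (Russo and Van Roy, 2014). The learner of Theorem 9 uses the mistake-indexed experts of Ben-David et al. (2009) and label-efficient forecasting (Cesa-Bianchi et al., 2005).

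## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Lemma 3

Suppose $\|v-v'\|_{m,d}<1$, and let $J=\{j:|v_j-v'_j|\ge\epsilon\}$. Each $j\in J$ has $m_j(v_j-v'_j)^2\ge1/d$. Hence $|J|<d$ and $\sum_{j\in J}m_j(v_j-v'_j)^2<1$. In particular, each $j\in J$ has $m_j<\epsilon^{-2}$, and so $n_j\le m_j$.

For $j\notin J$, replace both $v_j$ and $v'_j$ by their average. The new points lie in $P^+_{\epsilon/2}$ and $P^-_{\epsilon/2}$ and differ only on $J$. They violate the constraint on $n$, a contradiction. ∎

### B.2 Proof of Lemma 4

Sums over $s$ range over active rounds, and $Q_{s,j}$ indicates that teacher $j$ is selected. For $a\in[-2,2]^K$, put
$$\|a\|_p^2=\sum_jp_ja_j^2,\qquad Z_s(a)=\sum_ja_j(Q_{s,j}y_{s,j}-p_j\Delta_{s,j}).$$

**A supermartingale.** Condition on the past and on $x_s$. For $|\mu|\le1/2$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
$$\mathbb E e^{\mu a_jy_{s,j}}\le1+\rho_j,\qquad\rho_j=\mu a_j\Delta_{s,j}+\mu^2a_j^2.$$
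Thus $\mathbb E\exp(\mu\sum_ja_jQ_{s,j}y_{s,j})$ is at most $1+\sum_jp_j\rho_j$ in single mode, and at most $\prod_j(1+p_j\rho_j)$ in parallel mode. In both modes,
$$\mathbb E e^{\mu Z_s(a)}\le e^{\mu^2\|a\|_p^2}.$$

Let $\nu=1/(4dT^2)\le\kappa^2/(4dT)$. Let $\mathcal A$ be the set of vectors in $(\nu\mathbb Z\cap[-2,2])^K$ with at most $d$ nonzero entries. Let $\mathcal N$ be a minimal $\nu$-net of the ball of radius $\lambda^{-1/2}$ in $\mathbb R^d$. Then
$$|\mathcal A||\mathcal N|\le(17KdT^2)^d(24d^2BT^{5/2})^d\le(4KdBT)^{5d}.$$
For $\phi'\in\mathcal N$, let $\mu_s$ be $w_s\phi'\cdot x_s/(4\kappa^2)$ clipped to $[-1/2,1/2]$. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_{s<t}\mu_sZ_s(a)\le\|a\|_p^2\sum_{s<t}\mu_s^2+5d\Lambda\qquad\text{for all }t,\ a\in\mathcal A,\ \phi'\in\mathcal N.\tag{2}$$
We work on this event.

**An inactive round.** Fix an inactive round $t$. Put $\phi=V^{-1}x_t$ and $\gamma_s=w_s\phi\cdot x_s$. We have $\|\phi\|_V\le\kappa$ and $w_s\le1$, and $V$ only increases over time. Therefore
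$$\|\phi\|\le\kappa/\sqrt\lambda,\qquad\sum_{s<t}\gamma_s^2\le\kappa^2,\qquad|\gamma_s|\le w_s\|x_s\|_{V^{-1}}\kappa\le\kappa^2.$$
Since $S\ge1/d$, we have $\kappa\le1$, so some $\phi'\in\mathcal N$ is within $\nu$ of $\phi$. The numbers $\gamma'_s=w_s\phi'\cdot x_s$ satisfy $|\gamma'_s|\le2\kappa^2$ and $\sum_{s<t}\gamma_s'^2\le2\kappa^2$. No clipping occurs in (2). As $|Z_s(a)|\le4d$, replacing $\gamma'_s$ by $\gamma_s$ costs at most $4dT\nu\le\kappa^2$. Hence
$$\sum_{s<t}\gamma_sZ_s(a)\le\tfrac12\|a\|_p^2+20\kappa^2d\Lambda+\kappa^2.$$

Let $e_j=\phi\cdot Y_j-\Delta_{t,j}$ be the error before clipping. Expanding $\Delta_{t,j}=\phi^\top Vu_j$ gives
$$\sum_jp_ja_je_j=\sum_{s<t}\gamma_sZ_s(a)-\lambda\sum_jp_ja_j\,\phi\cdot u_j.$$
The last term has absolute value at most $2dB\kappa\sqrt\lambda\le\kappa^2$. So, for every $a\in\mathcal A$,
$$\sum_jp_ja_je_j\le\tfrac12\|a\|_p^2+22\kappa^2d\Lambda.\tag{3}$$

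Let $\bar e=\hat\Delta_t-\Delta_t\in[-2,2]^K$, and fix $J$ with $|J|\le d$. Obtain $a$ by rounding $\bar e$ toward zero to the grid on $J$, and setting it to zero elsewhere. Clipping and rounding shrink each error without reversing its sign, so $a_je_j\ge a_j^2$. Then (3) gives $\|a\|_p^2\le44\kappa^2d\Lambda$. Consequently
$$\Big(\sum_{j\in J}m_j\bar e_j^2\Big)^{1/2}\le\sqrt S\,(\|a\|_p+\nu\sqrt d)\le7\kappa\sqrt{Sd\Lambda}<\tfrac25.\qquad∎$$

### B.3 Proof of Theorem 5

Each active round multiplies $\det V$ by at least $1+\kappa^2\ge e^{\kappa^2/2}$. At all times,
$$\log\det(V/\lambda)\le d\log\big(1+T/(\lambda d)\big)\le2d\Lambda.$$
There are therefore at most $4d\Lambda/\kappa^2=2000\Lambda^2d^2S$ active rounds. Each has conditional expected cost $\sum_jc_jm_j/S$. Since $m_j\le n_j+1/(d\epsilon^2)$, the cost bound follows.

If $\kappa^2<1/T$, the mistake bound exceeds $T$. Otherwise, consider an inactive easy round on the event of Lemma 4. If $\Delta_t\in P^+_\epsilon$, then $v=\Delta_t$ passes the algorithm's test. If $\Delta_t\in P^-_\epsilon$, any $v$ passing the test would have $\|v-\Delta_t\|_{m,d}\le4/5$, contrary to Lemma 3. The prediction is correct in both cases. ∎

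### B.4 Proof of Proposition 6

For each teacher, maintain the ridge estimate $\hat u_j$ from its own answers, with matrix $V_j$ initialized to $B^{-2}I$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$, at all times and for all $j$,
$$\|\hat u_j-u_j\|_{V_j}\le\beta:=1+\sqrt{2\log(K/\delta)+d\log(1+TB^2)}.$$
Thus $\Delta_t$ lies in the box with center $(\hat u_j\cdot x_t)_j$ and half-widths $\beta\|x_t\|_{V_j^{-1}}$. If $f$ has a constant nonzero sign on this box, predict that sign. Otherwise, predict arbitrarily and query a teacher of largest half-width.

Mistakes occur only on querying rounds. A query to $j$ on an $\epsilon$-easy round requires its half-width to exceed $\epsilon/2$. It then multiplies $\det V_j$ by at least $1+\epsilon^2/(4\beta^2)$. This happens $O(d\Lambda\beta^2/\epsilon^2)=O(d^2\Lambda^2/\epsilon^2)$ times per teacher. ∎

## Appendix C. Proofs of the Lower Bounds

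### C.1 Lemma 11 and Proof

We split each $u_j$ into a known part and a hidden part of dimension $D$. The known parts let the adversary steer the profile.

**Definition 10 (Frame).** Let $g$ be a rule that vanishes outside $[-b,b]^K$, where $b<1$. Fix $D<d$ and $\Gamma,r,\zeta>0$. Vectors $\beta_1,\dots,\beta_K\in\mathbb R^{d-D}$ with $\|\beta_j\|^2+r^2/\zeta^2\le B^2$ form a *frame* if the following holds. For every $m\in\mathbb R_+^K$ with $\sum_jc_jm_j<\Gamma$, there is a shift $\xi\in\mathbb R^K$ such that:

1. $\sum_jm_j\xi_j^2\le1$.
2. For every $o\in[-r,r]^K$, there is $\omega$ with $\|\omega\|^2+\zeta^2/4\le1$ for which $v=(\beta_j\cdot\omega+o_j)_j$ satisfies $v\in P^+_{2\epsilon}(g)$ and $v+\xi\in P^-_{2\epsilon}(g)$.

In our applications these choices are explicit or can be made from a countable set, so they are measurable.

**Lemma 11.** Given a frame, let $L=\lceil r^2D^2\Gamma/c_{\min}\rceil$. Suppose
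$$r\ge4\epsilon,\qquad\Gamma\ge4000c_\Sigma/r^2,\qquad D\ge2(r/\epsilon)^2\log(1000KL),\qquad T\ge L.$$
Then there is a distribution over environments that are $\epsilon$-easy for $g$, under which every learner satisfies
$$\mathbb E\,\mathrm{Cost}_T>\frac{(1-b)^2D^2\Gamma}{16000}\qquad\text{or}\qquad\mathbb EM_T\ge\frac T{50L}.$$

*Proof.* Put
$$A=\frac2{(1-b)^2},\qquad Q_0=\frac{D^2\Gamma}{200A},\qquad h=\frac r{2\sqrt D},\qquad q=e^{-\epsilon^2/(8h^2)}.$$
The assumptions give $q\le1/(1000KL)$ and $h\le\epsilon/2$. All easy sets in this proof refer to $g$.

**Step 1: an ideal answer model.** Draw $\Theta=(\theta_1,\dots,\theta_K)$ with independent $\theta_j\sim N(0,h^2I_D)$, and set $u_j=(\beta_j,\theta_j/\zeta)$. Every instance will have the form $(\omega,\zeta z)$ with $\|z\|\le1/2$. Its profile under $\Theta$ is $(\beta_j\cdot\omega+\theta_j\cdot z)_j$. Applying the frame with $m=o=0$ and taking $z=0$ gives a *default instance*, whose profile is in $P^+_{2\epsilon}$ for every $\Theta$.

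Let $F$ be the distribution function of the density $\frac12\exp\big(-(|t|-b)_+/(1-b)\big)$. In the ideal model, teacher $j$ answers $y$ with probability $F(y\,u_j\cdot x)$. Since $F(t)=(1+t)/2$ on $[-b,b]$, the ideal and real models agree on easy profiles.

The function $\psi=-\log F$ is continuously differentiable. Its second derivative is $0$ for $t<-b$ and $(1+t)^{-2}$ for $|t|<b$. For $t>b$ it lies in $[0,1+1/(1-b)]$. Thus $0\le\psi''\le A$.

**Step 2: the posterior.** A history $H$ consists of the learner's random seed and the transcript so far. Let $\pi_H$ be the product measure whose $j$th factor has density proportional to $e^{-\Phi_j}$, where
$$\Phi_j(\theta)=\frac{\|\theta\|^2}{2h^2}+\sum_{s:\ j\text{ queried at }s}\psi\big(y_{s,j}(\beta_j\cdot\omega_s+\theta\cdot z_s)\big).$$
As long as instances depend only on the transcript and independent randomness, $\pi_H$ is the conditional law of $\Theta$ given $H$.

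Let $\bar\theta_j$ be the mean of the $j$th factor, and let $G_j=\mathbb E_{\pi_H}\|\theta_j-\bar\theta_j\|^2$. Caffarelli's (2000) theorem states that a probability measure with a log-concave density relative to $N(0,h^2I)$ is a 1-Lipschitz image of that Gaussian. So every 1-Lipschitz function $\varphi$ of $\theta_j$ satisfies
$$\operatorname{Var}\varphi\le h^2,\qquad\pi_H(|\varphi-\mathbb E\varphi|>t)\le2e^{-t^2/(2h^2)}.\tag{4}$$
In particular, $G_j\le Dh^2=r^2/4$.

We bound $G_j$ from below by the Cramér–Rao argument. If teacher $j$ has been queried $N_j$ times, integration by parts gives
$$\mathbb E[(\theta_j-\bar\theta_j)\cdot\nabla\Phi_j]=D,\qquad\mathbb E\|\nabla\Phi_j\|^2=\mathbb E\operatorname{tr}\nabla^2\Phi_j\le\frac D{h^2}+\frac{AN_j}4.$$
By Cauchy–Schwarz, $1/G_j\le4/r^2+AN_j/(4D^2)$.

Set $m_j=400/G_j$. While the cost so far is at most $Q_0$,
$$\sum_jc_jm_j\le\frac{1600c_\Sigma}{r^2}+\frac{100AQ_0}{D^2}\le0.9\,\Gamma.$$
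The frame then supplies a shift $\xi$ with
$$\sum_j\xi_j^2/G_j\le1/400.\tag{5}$$

**Step 3: the instances.** Given $H$ and a candidate $\Theta'$, define an instance $X(H,\Theta')$ as follows. Put
$$J=\{j:G_j\ge\epsilon^2\},\qquad\eta'_j=\theta'_j-\bar\theta_j,\qquad z=\sum_{j\in J}\frac{\xi_j}{G_j}\eta'_j,\qquad o_j=\bar\theta_j\cdot z.$$
Use the default instance if the cost so far exceeds $Q_0$, if $\|z\|>1/2$, or if $\|o\|_\infty>r$. Otherwise, take $\omega$ and $v$ from the frame and let $X(H,\Theta')=(\omega,\zeta z)$. Writing $\eta_j=\theta_j-\bar\theta_j$, this instance has profile
$$(v_j+\eta_j\cdot z)_j\ \text{ under }\Theta,\qquad(v_j+\eta'_j\cdot z)_j\ \text{ under }\Theta'.$$

The *ideal experiment* has $L$ blocks of $\lfloor T/L\rfloor$ rounds, followed by default instances. At the start of a block with history $H$, draw a fresh $\Theta'\sim\pi_H$ and present $X(H,\Theta')$ throughout the block. Given $H$, the parameters $\Theta$ and $\Theta'$ are independent with the same law.

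**Step 4: the two profiles have opposite labels.** Condition on a history of cost at most $Q_0$. Let $z_{-j}$ be $z$ with its $j$th summand, if any, removed. Consider the following events.

- (a) $\|z\|\le1/2$.
- (b) $|\eta_j\cdot z|\le\epsilon\|z\|$ for all $j$.
- (c) $|\eta'_j\cdot z_{-j}|\le\epsilon\|z_{-j}\|$ for all $j$.
- (d) $\big|\|\eta'_j\|-\sqrt{G_j}\big|\le\epsilon$ for all $j$.

The $\eta'_j$ are independent and centered, so (5) gives $\mathbb E\|z\|^2\le1/400$. Thus (a) fails with probability at most $0.01$. By (4), each of (b), (c) and (d) fails with probability at most $2Kq$. For (b) and (c) we use the independence of the two vectors. For (d) we use $0\le\sqrt{G_j}-\mathbb E\|\eta'_j\|\le h\le\epsilon/2$.

Suppose all four events hold and $\max_j\|\theta_j\|\le r$. Then $|o_j|\le r/2+\epsilon/2\le r$, so the default instance is not used. By (b), the profile under $\Theta$ is within $\epsilon$ of $v$ in each coordinate. It therefore lies in $P^+_\epsilon$.

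Next, (5) gives $|\xi_j|\le\sqrt{G_j}/20$. For $j\in J$, event (d) implies $\|z_{-j}\|\le0.6$, and
$$|\eta'_j\cdot z-\xi_j|\le|\xi_j|\,\Big|\frac{\|\eta'_j\|^2}{G_j}-1\Big|+0.6\epsilon\le\frac{3\epsilon}{20}+0.6\epsilon<\epsilon.$$
For $j\notin J$, the same quantity is at most $\epsilon/2+\epsilon/20$. So the profile under $\Theta'$ is within $\epsilon$ of $v+\xi$, and lies in $P^-_\epsilon$. The two profiles differ by at most $r/40+2\epsilon\le r$ in each coordinate.

**Step 5: real environments.** Call $(H,\Theta)$ *legal* if $\max_j\|\theta_j\|\le r$ and every instance in $H$ has its profile under $\Theta$ in $P^+_\epsilon$. A block preserves legality if it uses the default instance or if (b) holds. Also $\mathbb P(\|\theta_j\|>r)\le e^{-D/2}\le q$. The ideal experiment thus stays legal except with probability $Kq+2KLq\le0.003$.

Define two random real environments. Both draw $\Theta$ from the prior. If $\max_j\|\theta_j\|>r$, they replace $\Theta$ by zero and present only the default instance.

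- $\mathcal E_0$ follows the ideal experiment. If the next instance would have its profile outside $P^+_\epsilon$, it switches permanently to the default instance.
- $\mathcal E_1$ draws $I$ uniformly from $[L]$ and follows $\mathcal E_0$ before block $I$. In that block it presents $X(H,\Theta)$, built from the true parameter, provided its profile is in $P^-_\epsilon$. Otherwise, and in all later rounds, it presents the default instance.

Both environments are $\epsilon$-easy and obey the norm bounds. Our distribution is their equal mixture.

**Step 6: the learner misses the switch.** Suppose the expected cost under the mixture is at most $Q_0/40$, the threshold in the lemma. Under $\mathcal E_0$ it is then at most $Q_0/20$. By Markov's inequality and Step 5, the total cost in the ideal experiment is at most $Q_0$ with probability at least $0.94$.

Call a block *light* if it contains at most $\ell=\lfloor1/(100Ar^2)\rfloor$ queries. When the total cost is at most $Q_0$, at most $100Ar^2Q_0/c_{\min}\le L/2$ blocks are not light.

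Pick a uniform block $I$ of the ideal experiment, with history $H$ and sample $\Theta'$. Let $\mathcal G$ be the event that the cost in $H$ is at most $Q_0$, that (a)–(d) hold, and that both $(H,\Theta)$ and $(H,\Theta')$ are legal. These two pairs have the same law, so
$$\mathbb P(\mathcal G,\ I\text{ is light})\ge0.47-0.01-6Kq-0.006\ge0.44.$$
One of the following cases holds.

*Case 1.* With probability at least $0.2$, the event $\mathcal G$ holds and at least half the predictions in block $I$ are $-1$. On $\mathcal G$, the environment $\mathcal E_0$ agrees with the ideal experiment through block $I$. Hence $\mathbb E M_T\ge0.1\lfloor T/L\rfloor$ under $\mathcal E_0$.

*Case 2.* With probability at least $0.24$, the event $\mathcal G$ holds, block $I$ is light, and most of its predictions are $+1$. Given $(I,H,\Theta,\Theta')$, this event depends only on the first $\ell$ answers in the block.

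Generate the block's answers from $\Theta'$ instead. On $\mathcal G$, the two laws of each answer have Kullback–Leibler divergence at most $r^2/(1-b^2)\le Ar^2/2$. By the chain rule and Pinsker's inequality, the probability changes by at most $\sqrt{\ell Ar^2/4}\le0.05$. It remains at least $0.19$.

Since $(I,H,\Theta')$ has the law of $(I,H,\Theta)$, we may regard $\Theta'$ as the true parameter of the modified experiment. On $\mathcal G$, that experiment agrees with $\mathcal E_1$ through block $I$, and the block's label is $-1$. Hence $\mathbb EM_T\ge0.095\lfloor T/L\rfloor$ under $\mathcal E_1$.

In either case, the mixture has $\mathbb EM_T\ge0.047\lfloor T/L\rfloor\ge T/(50L)$. ∎

### C.2 Proof of Theorem 7

Take $r=1000\epsilon$ and $\Gamma=c_\Sigma/(200\epsilon^2)$, so that $L=\lceil5000\chi D^2\rceil$. Below, $\lfloor d/2\rfloor\le D<d$. The numerical conditions of Lemma 11 then hold when $\alpha$ is small enough. We apply the lemma to
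$$g(w)=f_\tau(w)\,\mathbf 1\{\|w\|_\infty\le b,\ |f_\tau(w)|\ge\epsilon/2\}.$$
An environment that is easy for $g$ is easy for $f_\tau$, and each mistake in it incurs regret at least $\epsilon/2$. It remains to construct a frame.

**One teacher.** Take $D=d-1$, $b=1/2$, $\zeta=1$, $\beta_1=4r$, $\xi=-10\epsilon$ and $\omega=(5\epsilon-o)/(4r)$. Then $v=5\epsilon$ and $v+\xi=-5\epsilon$, as required. The resulting environments have $\|u_1\|\le5r$, which we use in Appendix D.

**Several teachers.** Put $\sigma=(1-\tau)/10$, $b=1-\sigma$, $\zeta^2=\sigma$ and $D=\lfloor d/2\rfloor$. Take $\alpha$ small enough that $r\le\sigma^2/2$. Group the teachers in pairs. If $K$ is odd, leave out a cheapest teacher and give it $\beta_j=0$.

Fix a unit vector $e_0\in\mathbb R^{d-D}$. Give each pair $l$ a unit vector $e_l\perp e_0$, with $|e_l\cdot e_{l'}|\le\sigma$ for $l\ne l'$. By Hoeffding's inequality for random sign vectors, such vectors exist when $d-D-1\ge4\sigma^{-2}\log K$. The two teachers of pair $l$ receive
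$$\beta=\pm(1-\sigma)e_l+\sigma e_0.$$
These vectors have squared norm at most $1-\sigma$, so $\|\beta_j\|^2+r^2/\zeta^2\le1$.

The paired teachers have total price at least $c_\Sigma/2$. So if $\sum_jc_jm_j<\Gamma$, one of them has $m_j<1/(100\epsilon^2)$. Let $\xi$ be $-10\epsilon$ in that coordinate and zero elsewhere. Let $l=\{j,j'\}$ be its pair.

Given $o$, choose $\omega=(1-\sigma)e_l+te_0$, where $t$ solves
$$v_j+v_{j'}=2\sigma t+o_j+o_{j'}=5\epsilon.$$
Then $|t|\le\sigma$ and $\|\omega\|^2\le1-\sigma$.

Consider any $w$ within $2\epsilon$ of $v$ or of $v+\xi$ in each coordinate. The coordinates $w_j$ and $w_{j'}$ have opposite signs, with absolute values in $[1-3\sigma,1-\sigma]$. Every other coordinate has absolute value at most $2\sigma$, whereas $\|w\|_\infty-\tau\ge7\sigma$.

Therefore $f_\tau(w)$ is either $(w_j+w_{j'})/2$ or whichever of the two is larger in absolute value. In both cases it has the sign of $w_j+w_{j'}$. This sum is at least $\epsilon$ near $v$ and at most $-\epsilon$ near $v+\xi$, so $|f_\tau(w)|\ge\epsilon/2$. Hence $v\in P^+_{2\epsilon}(g)$ and $v+\xi\in P^-_{2\epsilon}(g)$. ∎

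### C.3 Proof of Theorem 8

Take $g=f^{(b)}$, $D=d-K\ge d/2$, $\zeta=1$ and $r^2=4000c_\Sigma/\Gamma$. Then $L=\lceil4000\chi D^2\rceil$. Since $\Gamma\le c_\Sigma/(16\epsilon^2)$, we have $r\ge4\epsilon$. For small $\alpha$, condition (1) gives the required lower bound on $D$, which also implies $r^2\le d$.

Let $\beta_j$ be $2\sqrt K(1+r)$ times the $j$th basis vector of $\mathbb R^K$. Then $\|\beta_j\|+r\le5d\le B$.

If $\sum_jc_jm_j<\Gamma$, then $m$ is infeasible in Definition 2. Some $v\in P^+_{2\epsilon}(g)$ and $v'\in P^-_{2\epsilon}(g)$ therefore satisfy $\sum_jm_j(v_j-v'_j)^2<1$. Take
$$\xi=v'-v,\qquad\omega=\frac{v-o}{2\sqrt K(1+r)}.$$
As $\|\omega\|\le1/2$, this is a frame, and Lemma 11 applies. ∎

## Appendix D. Proof of Theorem 9

### D.1 Lower bound

The one-teacher frame and Lemma 11 give universal constants $\alpha_1,d_0$ with the following property. In dimension $d'\ge d_0$ and for horizon $T'\ge d'^2/\alpha_1$, there is a random $\epsilon$-easy environment with $\|u\|\le5000\epsilon$. In it, every learner makes more than $\alpha_1d'^2/\epsilon^2$ expected queries or at least $\alpha_1T'/d'^2$ expected mistakes.

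Set
$$d'=\max\{d_0,\lceil4N\epsilon^2/(\alpha_1d)\rceil\},\qquad k=\lfloor d/d'\rfloor.$$
The range of $N$ forces $d\ge1/\alpha$, so $d'\le d$ for small $\alpha$. Run $k$ independent copies of this environment consecutively, in orthogonal subspaces, for $T'=\lfloor T/k\rfloor$ rounds each. Fill any remaining rounds with the last instance. For small $\alpha$, the combined vector has norm at most $5000\epsilon\sqrt d\le1$, and $T'\ge d'^2/\alpha_1$.

A learner for the combined problem induces a learner for each copy, by simulating the earlier copies. Since $N\le(k/2)\alpha_1d'^2/\epsilon^2$, at least half the copies receive at most $\alpha_1d'^2/\epsilon^2$ expected queries. The expected number of mistakes is therefore $\Omega(T/d'^2)$. The claim follows because $d'=O(N\epsilon^2/d)$.

### D.2 Upper bound

In this proof, put
$$\Lambda=\log(1+T),\qquad\kappa^2=\frac{4d\Lambda}N,\qquad p=\frac N{2T},\qquad k=\Big\lfloor\frac{11d\Lambda\kappa^2}{\epsilon^2}\Big\rfloor.$$

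**Queries.** Let $V_t=I+\sum x_sx_s^\top$ and $L_t(w)=\|w\|^2+\sum(y_s-w\cdot x_s)^2$, with both sums over active rounds $s<t$. Round $t$ is active if $h_t:=\|x_t\|^2_{V_t^{-1}}>\kappa^2$. Query on every active round, and with probability $p$ on every other round.

Since $h_t\le1$, the sum of $h_t$ over active rounds is at most $2\log\det V_{T+1}\le2d\Lambda$. So there are at most $N/2$ active rounds, and at most $N$ expected queries.

**Predictions.** Each set $E\subseteq[T]$ defines an expert. It maintains a closed convex set $W$, initially the unit ball, and computes $w_t=\arg\min_WL_t$. On an inactive round, let $\sigma=\operatorname{sign}(w_t\cdot x_t)$, with $\operatorname{sign}0=1$.

- If $t\notin E$, the expert predicts $\sigma$.
- If $t\in E$, it predicts $-\sigma$. It then intersects $W$ with $\{w:\sigma\,w\cdot x_t\le-\epsilon\}$, unless the result is empty.

The learner uses the experts with $|E|\le k$, of which there are at most $e^{k\Lambda}$. On inactive rounds it predicts by weighted majority. After a query on such a round, it multiplies the weight of each expert that disagrees with the answer by $e^{-\epsilon}$.

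**Some expert is perfect.** Build $E^*$ round by round, including an inactive $t$ exactly when $\sigma\ne\operatorname{sign}(u\cdot x_t)$. This expert is correct on every inactive round. Its set $W$ always contains $u$, so $\Psi_t=L_t(w_t)-L_t(u)\le0$. Also $\Psi_1\ge-1$.

For $w\in W$ we have $L_t(w)\ge L_t(w_t)+\|w-w_t\|_{V_t}^2$. Each $t\in E^*$ moves $w_t\cdot x_t$ by at least $\epsilon$, and so raises $\Psi$ by at least $\epsilon^2/\kappa^2$.

On an active round, write $a_t=(u-w_t)\cdot x_t$ and $\nu_t=y_t-u\cdot x_t$. The same inequality gives
$$\Psi_{t+1}-\Psi_t\ge\frac{(y_t-w_t\cdot x_t)^2}{1+h_t}-\nu_t^2\ge a_t^2+2a_t\nu_t-4h_t.$$
By Hoeffding's lemma, $\exp\big(-\frac12\sum(a_t^2+2a_t\nu_t)\big)$ is a supermartingale. With probability at least $1-1/T$, the sum is therefore at least $-2\Lambda$. On that event,
$$|E^*|\,\epsilon^2/\kappa^2\le1+8d\Lambda+2\Lambda\le11d\Lambda,$$
so $|E^*|\le k$.

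**Aggregation.** Divide every weight by the weight that the predictions $\operatorname{sign}(u\cdot x_t)$ would receive, and let $Z_t$ be the total. Then $Z_1\le e^{k\Lambda}$, and $Z_{T+1}\ge1$ whenever $|E^*|\le k$.

A query leaves the normalized weight of a correct expert unchanged. It multiplies that of an incorrect expert by a factor with mean at most $\cosh\epsilon-\epsilon\sinh\epsilon\le1-\epsilon^2/2$. When the learner errs on an inactive round, at least half the weight is incorrect. On such a round, the conditional mean of $Z_{t+1}$ is at most $(1-p\epsilon^2/4)Z_t$.

Let $M'_t$ count mistakes on inactive rounds before $t$. Then $Z_te^{p\epsilon^2M'_t/4}$ is a supermartingale. By Markov's inequality and the previous step, with probability at least $1-2/T$,
$$M'_{T+1}\le\frac{4(k+1)\Lambda}{p\epsilon^2}\le360\Lambda^3\,T\Big(\frac d{N\epsilon^2}\Big)^2.$$
Active rounds and the failure event add at most $N/2+2\le N$ expected mistakes. Finally, $N\le T/d^2\le T(d/(N\epsilon^2))^2$. ∎

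## Appendix E. Separation Costs of the Examples

**Confident average.** The frames in Appendix C.2 show that every allocation of cost below $c_\Sigma/(200\epsilon^2)$ violates a constraint. The general upper bound $c_\Sigma/(4\epsilon^2)$ matches this.

**Weighted average.** Here $P^\pm_\epsilon=\{v\in[-1,1]^K:\pm a\cdot v>\epsilon\}$. Put $\rho=\sum_ja_j\sqrt{c_j}$. By Cauchy–Schwarz, $n_j=\rho a_j/(4\epsilon^2\sqrt{c_j})$ is feasible, and its cost is $\rho^2/(4\epsilon^2)$. The pairs $\pm t(\sqrt{c_j})_j$ with $t\downarrow\epsilon/\rho$ show that no cheaper allocation is feasible.

**Supermajority.** Put $\ell=2k-K$. Opposite easy profiles differ by more than $2\epsilon$ in at least $\ell$ coordinates, so $n_j=1/(4\ell\epsilon^2)$ is feasible.

Conversely, fix a set $J$ of $\ell$ coordinates. Take two profiles equal to $t$ and $-t$, respectively, on $J$. Let them agree elsewhere, with half the remaining coordinates equal to $t$ and half equal to $-t$. Letting $t\downarrow\epsilon$ gives $\sum_{j\in J}n_j\ge1/(4\epsilon^2)$. Averaging over $J$ gives $\sum_jn_j\ge K/(4\ell\epsilon^2)$. ∎
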